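# The Cost of Changing the Field in Linear Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an index coding problem has a scalar linear code of length $k\ge2$ over $\mathbb F_q$. Ebrahimi and Jafari Siavoshani showed that its linear index over any other finite field is at most that of a universal digraph $H_k^q$. We estimate this quantity.

We show that fewer than $3q^{\lfloor k/2\rfloor}$ transmissions suffice over every field. For $q=2$ we prove a matching lower bound of $2^{k/2}$ over every field of characteristic other than $2$, for both scalar and vector linear codes. For general $q$ we prove a lower bound of $q^{k/2-1}$ when the new characteristic is zero, or is large enough in terms of $q$, $k$ and the block length. Hence, for each fixed $q$, the largest scalar linear index that a change of field can produce is $\Theta(q^{k/2})$.

Our method also gives exact values. The symplectic graph on $4^m-1$ vertices has a binary linear code of length $2m+1$. In every other characteristic, its optimal scalar and vector linear rates are exactly $2^m+1$.

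## I. Introduction

In index coding [1], a sender broadcasts to several receivers, each of which wants one message and already holds some of the others. The shortest scalar linear code has length equal to the minrank of the side information graph [2], a parameter introduced by Haemers [3]. This length depends strongly on the field. For any two finite fields of different characteristics, Lubetzky and Stav [4] constructed $n$-vertex graphs with linear index $n^{o(1)}$ over one and $n^{1-o(1)}$ over the other. Separations for vector linear codes appear in [5], [6].

Ebrahimi and Jafari Siavoshani [7] measured this dependence against the length of the code instead of the number of receivers. They constructed a digraph $H_k^q$ that is the hardest instance, in the homomorphism order, among those with a linear code of length $k$ over $\mathbb F_q$. The worst effect of passing to a field $\mathbb F$ is therefore the linear index of $H_k^q$ over $\mathbb F$. They did not evaluate it.

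Their colouring of $\overline{H_k^q}$ gives the upper bound $(q^k-1)/(q-1)$ [8]. Exponential lower bounds can be extracted from the Frankl–Wilson type graphs in [4], [9], using the fact that the minranks of an $n$-vertex graph and its complement have product at least $n$. With optimised parameters, [9, Prop. 3.4] gives about $2^{0.272k}$. We know of no earlier matching bounds for any pair of different characteristics.

We prove the following, for $k\ge2$.

- A linear code of length $k$ over $\mathbb F_q$ can be converted into a linear code of length less than $3q^{\lfloor k/2\rfloor}$ that works over every field (Theorem 1).
- For $q=2$, this is optimal within a factor $3/\sqrt2$ over **every** field of characteristic other than $2$, even when vector codes of any block length are allowed (Theorem 3).
- For every $q$, the scalar bound is optimal within a factor $3q$ over all fields whose characteristic is large enough in terms of $q$ and $k$ (Theorem 4).
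- On symplectic graphs, no linear code outside the defining characteristic beats a clique cover (Theorem 5).

One case remains open. If $q>2$ is a power of $p$ and the new characteristic is a fixed prime other than $p$, we prove only the lower bound $p^{k/p-1}$ (or $2^{k/2}$ when $p=2$). This does not match the upper bound.

The main new tool is Theorem 2, a lower bound that works in small characteristic and needs no low-rank matrix for the complement graph. We let a finite group act on a code through its characters and count the dimension of the resulting module in two ways. The counting step is related to the sampling argument of Katz and Trevisan [10], and the final inequality resembles the uncertainty principle of Donoho and Stark [11]. Theorem 1 is an elementary meet-in-the-middle construction. Theorem 4 adapts Forster's method [12], which was applied to the sign rank of projective geometries in [13].

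Section II fixes notation and states the problem. Section III gives the conversion, and Sections IV and V give the lower bounds. Section VI collects the consequences.

## II. Notation and Problem Statement

### A. Notation and Preliminaries

Digraphs are finite and loopless, and $[n]=\{1,\dots,n\}$. We write $N[i]$ for the set consisting of the vertex $i$ and its out-neighbours. The standard bilinear form is $\langle\cdot,\cdot\rangle$. A non-zero vector is *normal* if its first non-zero entry is $1$.

**Definition 1** ([7], [8])**.** The vertices of $H_k^q$ are the pairs $(a,b)$ of normal vectors in $\mathbb F_q^k$ with $\langle a,b\rangle\ne0$. There is an edge from $(a,b)$ to a different vertex $(a',b')$ exactly when $\langle a,b'\rangle\ne0$.

Non-orthogonality defines a regular bipartite graph on two copies of the set of normal vectors. Fix a perfect matching in it, and let $M_k^q$ be the subgraph of $H_k^q$ induced by the matched pairs. Thus $M_k^q$ has $(q^k-1)/(q-1)$ vertices $(a_i,b_i)$. Each normal vector occurs once among the $a_i$ and once among the $b_i$.

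### B. Problem Statement

Let $G$ be a digraph on $[n]$ and $\mathbb F$ any field. Receiver $i$ wants $x_i\in\mathbb F^t$ and knows $x_j$ for each edge $(i,j)$. A *linear code* of length $\ell$ and block length $t$ broadcasts $\sum_jC_jx_j$, where $C_j\in\mathbb F^{\ell\times t}$.

Receiver $i$ can decode exactly when the columns of $C_i$ are independent modulo the columns of all $C_j$ with $j\notin N[i]$. So the code is valid exactly when there are matrices $E_i\in\mathbb F^{t\times\ell}$ with
$$E_iC_i=I_t,\qquad E_iC_j=0\quad\text{for all } j\notin N[i].\tag{1}$$

**Definition 2.** $\operatorname{lind}_{\mathbb F,t}(G)$ is the least rate $\ell/t$ of a valid linear code of block length $t$ over $\mathbb F$. We write $\operatorname{lind}_q(G)$ for the scalar linear index $\operatorname{lind}_{\mathbb F_q,1}(G)$.

By (1), this rate cannot increase when we extend the field or pass to an induced subgraph.

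Taking $t=1$ and rescaling, $\operatorname{lind}_q(G)\le k$ holds exactly when there are normal vectors $a_i,b_i\in\mathbb F_q^k$ with
$$\langle a_i,b_i\rangle\ne0,\qquad\langle a_i,b_j\rangle=0\quad\text{for all }j\notin N[i].\tag{2}$$
Such an assignment is a homomorphism from $\overline G$ to $\overline{H_k^q}$. Solutions of (1) pull back along it. As in [7], it follows that
$$\max\{\operatorname{lind}_{\mathbb F,t}(G):\operatorname{lind}_q(G)\le k\}=\operatorname{lind}_{\mathbb F,t}(H_k^q).\tag{3}$$
Our problem is to determine how (3) grows with $k$.

## III. Moving a Code to Another Field

**Theorem 1.** *If $\operatorname{lind}_q(G)\le k$, then for every field $\mathbb F$ and every $t$,*
$$\operatorname{lind}_{\mathbb F,t}(G)\le\frac{q^{\lceil k/2\rceil}-1}{q-1}+q^{\lfloor k/2\rfloor}-1<3q^{\lfloor k/2\rfloor}.$$

The idea is to write $\langle a,b\rangle=0$ as an equality between two inner products of half the length. An equality survives any map from $\mathbb F_q$ to $\mathbb F$, additive or not.

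*Proof.* It suffices to treat $t=1$. Take vectors as in (2), and split every vector as $v=(v',v'')$, where $v'$ consists of the first $\lceil k/2\rceil$ entries. Each $b_j'$ is normal or zero. The sender broadcasts
$$y_u=\sum_{j:\,b_j'=u}x_j\qquad\text{and}\qquad \tilde y_w=\sum_{j:\,b_j''=w}x_j$$
for all normal $u\in\mathbb F_q^{\lceil k/2\rceil}$ and all non-zero $w\in\mathbb F_q^{\lfloor k/2\rfloor}$. This code has the stated length.

Fix a receiver $i$. By (2), the elements $\langle a_i',b_i'\rangle$ and $-\langle a_i'',b_i''\rangle$ are different. Choose $f:\mathbb F_q\to\{0,1\}\subseteq\mathbb F$ that separates them and has $f(0)=0$. The receiver computes
$$\sum_uf(\langle a_i',u\rangle)y_u-\sum_wf(-\langle a_i'',w\rangle)\tilde y_w=\sum_j\Big(f(\langle a_i',b_j'\rangle)-f(-\langle a_i'',b_j''\rangle)\Big)x_j.$$
The coefficient of $x_i$ is $\pm1$. By (2), the coefficient of $x_j$ is $0$ for every $j\notin N[i]$. The receiver knows all the remaining terms and so recovers $x_i$. ∎

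## IV. A Lower Bound via Characters

**Theorem 2.** *Let $p$ be a prime and $G$ a digraph on $[n]$. Suppose that $a_1,\dots,a_n\in\mathbb F_p^r$ are distinct and non-zero, that $b_1,\dots,b_n\in\mathbb F_p^r$ are distinct, and that*
$$\langle a_i,b_j\rangle=\langle a_i,b_i\rangle\quad\text{for every edge }(i,j).$$
*Let $d=\operatorname{lind}_{\mathbb F,t}(G)$, where $\operatorname{char}\mathbb F\ne p$ and $t$ is arbitrary.*

*(i) We have $\frac nd\left(\frac nd+1\right)\le p^r$.*

*(ii) If also $b_i\ne0$ and $\langle a_i,b_i\rangle=0$ for all $i$, then $\left(\frac nd+1\right)^2\le p^r$.*

We first outline the proof. Let $V$ be the space of linear forms that the sender broadcasts. Each $z\in\mathbb F_p^r$ gives a twisted copy of $V$, in which the coefficient of $x_j$ is multiplied by a root of unity determined by $\langle z,b_j\rangle$. Since the characteristic is not $p$, these copies separate the messages from each other, so their sum is large.

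On the other hand, the forms used by receiver $i$ are shared by the copies indexed by $z$ and $z+a_i$. If we add the copies in random order, a late copy is almost spanned by its overlaps with earlier ones. So the sum is small. Three lemmas make this precise.

**Definition 3.** Let $R_1,\dots,R_n$ be subspaces of a finite-dimensional space $V\ne0$. The *load* of this family is $\mu=\sum_i\dim R_i/\dim V$. The family is *balanced* if
$$\sum_i\dim(R_i\cap S)\le\mu\dim S\quad\text{for every subspace }S\subseteq V.$$

This is the usual semistability condition for a family of subspaces (see [14]). An equivalent form is
$$\sum_i\dim\big((R_i+S)/S\big)\ge\mu\dim(V/S)\quad\text{for every subspace }S\subseteq V.\tag{4}$$
We write $\pi_j$ for the projection of a direct sum onto its $j$th summand.

**Lemma 1.** *Suppose that a digraph on $[n]$ has a linear code of rate $d$ and block length $t$ over $\mathbb F$. Then there are a space $V\subseteq(\mathbb F^t)^n$ and a balanced family $R_1,\dots,R_n\subseteq V$ of load $\mu\ge n/d$ such that*
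$$\pi_j(R_i)=0\ \text{ for }j\notin N[i],\qquad\sum_j\dim\pi_j(V)\ge\mu\dim V.\tag{5}$$

*Proof.* Take matrices as in (1) and put $C=(C_1\ \cdots\ C_n)$. Let $V^0$ be the row space of $C$ and $R_i^0$ the row space of $E_iC$. Then $\dim R_i^0=t$, the map $\pi_i$ is injective on $R_i^0$, and $\pi_j(R_i^0)=0$ for $j\notin N[i]$.

Choose a non-zero $V\subseteq V^0$ that maximises $\sum_i\dim(R_i^0\cap V)/\dim V$, and put $R_i=R_i^0\cap V$. By maximality, this family is balanced and has load at least $nt/\dim V^0\ge n/d$. Injectivity gives $\dim\pi_i(V)\ge\dim R_i$. Summing over $i$ completes (5). ∎

**Lemma 2.** *Let $R_1,\dots,R_n\subseteq V$ be balanced with load $\mu$. For $I\subseteq[n]$, let $c(I)$ be the codimension of $\sum_{i\in I}R_i$ in $V$. If $I$ contains each index independently with probability $\rho<1$, then*
$$\mathbb E\,c(I)\le(1-\rho)^\mu\dim V.$$

*Proof.* The function $h(\rho)=\mathbb E\,c(I)$ is a polynomial. Differentiating one index at a time gives
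$$-h'(\rho)=\sum_i\mathbb E\big[c(I\setminus\{i\})-c(I\cup\{i\})\big].$$
The event $i\notin I$ has probability $1-\rho$ and is independent of $I\setminus\{i\}$. Therefore
$$-(1-\rho)h'(\rho)=\mathbb E\sum_i\big[c(I)-c(I\cup\{i\})\big]\ge\mu h(\rho),$$
where the inequality is (4) with $S=\sum_{j\in I}R_j$. Hence $h(\rho)(1-\rho)^{-\mu}$ is non-increasing. Its value at $0$ is $\dim V$. ∎

**Lemma 3.** *Let $\mathbb F$ contain a primitive $p$th root of unity $\zeta$. Let $R_1,\dots,R_n\subseteq V$ be balanced with load $\mu$, where $V$ is a subspace of a direct sum $\bigoplus_{j\in J}X_j$. Given distinct vectors $b_j\in\mathbb F_p^r$ for $j\in J$, define*
$$T_z\big((v_j)_j\big)=\big(\zeta^{\langle z,b_j\rangle}v_j\big)_j\qquad(z\in\mathbb F_p^r).$$
*Suppose that $L_1,\dots,L_n\subseteq\mathbb F_p^r\setminus\{0\}$ are pairwise disjoint sets of size $s\ge1$, and that $R_i\subseteq\sum_{u\in L_i}T_uV$ for all $i$. Then*
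$$\sum_{j\in J}\dim\pi_j(V)\le p^r\dim V\int_0^1(1-\rho^s)^\mu\,d\rho.$$

*Proof.* Put $W=\sum_zT_zV$. Since $\zeta$ exists, $p$ is invertible in $\mathbb F$. The $b_j$ are distinct, so orthogonality of characters shows that $p^{-r}\sum_z\zeta^{-\langle z,b_j\rangle}T_z$ is the projection onto $X_j$. Thus $W$ contains $\bigoplus_j\pi_j(V)$, and it suffices to bound $\dim W$.

Give each $z\in\mathbb F_p^r$ an independent uniform time $\tau_z\in[0,1]$. Let $W_z$ be the sum of the spaces $T_{z'}V$ with $\tau_{z'}<\tau_z$. Almost surely the times are distinct, and then
$$\dim W=\sum_z\dim\big((T_zV+W_z)/W_z\big).\tag{6}$$

Fix $z$ and condition on $\tau_z=\rho$. Define
$$I=\{i:\ \tau_{z+u}<\rho\text{ for all }u\in L_i\}.$$
The sets $L_i$ are disjoint and avoid $0$. Hence $I$ contains each index independently with probability $\rho^s$. For $i\in I$ we have
$$T_zR_i\subseteq\sum_{u\in L_i}T_{z+u}V\subseteq W_z.$$
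So the term of (6) indexed by $z$ is at most $c(I)$. By Lemma 2, its conditional expectation is at most $(1-\rho^s)^\mu\dim V$. Integrating over $\rho$ and summing over $z$ proves the lemma. ∎

*Proof of Theorem 2.* Extend $\mathbb F$ so that it contains $\zeta$, and apply Lemma 1 to the code of rate $d$. Define $T_z$ using $b_1,\dots,b_n$.

Every vector of $R_i$ is supported on $N[i]$, and $\langle a_i,b_j\rangle$ is constant for $j\in N[i]$. So $T_{a_i}$ acts on $R_i$ as the non-zero scalar $\zeta^{\langle a_i,b_i\rangle}$. In particular, $R_i\subseteq T_{a_i}V$. Lemma 3 with $L_i=\{a_i\}$, together with (5), gives
$$\mu\dim V\le\sum_j\dim\pi_j(V)\le\frac{p^r\dim V}{\mu+1}.$$
Since $\mu\ge n/d$, this proves (i).

For (ii), add a summand $X_0=V$ with label $b_0=0$, and embed $V$ in $X_0\oplus(\mathbb F^t)^n$ by $v\mapsto(v,v)$. The labels remain distinct. Since $\langle a_i,b_i\rangle=0$, the map $T_{a_i}$ is the identity on the image of $R_i$, so Lemma 3 still applies. Its left side gains the term $\dim V$. Hence $\mu+1\le p^r/(\mu+1)$. ∎

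We now apply these bounds to the universal digraphs.

**Theorem 3.** *Let $q$ be a power of the prime $p$, let $\operatorname{char}\mathbb F\ne p$, and let $k\ge2$ and $t\ge1$. Then*
$$\operatorname{lind}_{\mathbb F,t}(H_k^q)\ge\begin{cases}2^{k/2}&\text{if }p=2,\\ p^{k/p-1}&\text{if }p\text{ is odd.}\end{cases}$$

*Proof.* Since $H_k^p$ is an induced subgraph of $H_k^q$, we may assume $q=p$. Let $d=\operatorname{lind}_{\mathbb F,t}(H_k^p)$. The subgraph $M_k^p$ also has a code of rate $d$.

Let $p=2$. If $k=2$, the vertices $(e_1,e_1)$ and $(e_2,e_2)$ have no edge between them, so $d\ge2$. Now let $k\ge3$ and put $\theta=2^{k/2}$. In $M_k^2$ we have $\langle a_i,b_j\rangle=1$ for all $j\in N[i]$. So Theorem 2(i) applies with $n=\theta^2-1$ and $r=k$. If $d<\theta$, then $n/d>\theta-\theta^{-1}>2$, and
$$\frac nd\Big(\frac nd+1\Big)>(\theta-\theta^{-1})^2+2>\theta^2.$$
This contradicts Theorem 2.

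Let $p$ be odd. Extend $\mathbb F$ to contain $\zeta$, apply Lemma 1 to $M_k^p$, and define $T_z$ using its vectors $b_j$. For $j\in N[i]$ we have $\langle a_i,b_j\rangle\ne0$, so $\sum_{\lambda\in\mathbb F_p}\zeta^{\lambda\langle a_i,b_j\rangle}=0$. Therefore every $v\in R_i$ satisfies
$$v=-\sum_{\lambda\ne0}T_{\lambda a_i}v.$$
The sets $L_i=\mathbb F_p^*a_i$ are disjoint and have size $s=p-1$. Lemma 3 and (5) give
$$\mu\le p^k\int_0^\infty e^{-\mu\rho^s}d\rho=p^k\,\Gamma(1+1/s)\,\mu^{-1/s}\le p^k\mu^{-1/s}.$$
Thus $\mu\le p^{k-k/p}$. Since $n\ge p^{k-1}$, we obtain $d\ge n/\mu\ge p^{k/p-1}$. ∎

## V. A Lower Bound in Large Characteristic

**Theorem 4.** *For every prime power $q$ and all $k\ge2$ and $t\ge1$, there is an integer $c_0=c_0(q,k,t)$ such that*
$$\operatorname{lind}_{\mathbb F,t}(H_k^q)\ge q^{k/2-1}$$
*whenever the characteristic of $\mathbb F$ is zero or exceeds $c_0$.*

We prove the bound over $\mathbb C$ and then transfer it. Following Forster [12], we choose an inner product in which the spaces $R_i$ are evenly spread, and then use a spectral estimate. The first step is a known scaling result (see [14], [15]). We include its proof for completeness.

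**Lemma 4.** *Let $R_1,\dots,R_n\subseteq V$ be a balanced family of load $\mu$ over $\mathbb C$. For each $\varepsilon>0$, there is a Hermitian inner product on $V$ in which the orthogonal projections $P_i$ onto $R_i$ satisfy $\|\sum_iP_i-\mu I\|\le\varepsilon$.*

*Proof.* Identify $V$ with $\mathbb C^D$ and discard the zero subspaces. Let the columns of $U_i$ form a basis of $R_i$. For positive definite $X$, put
$$\Psi(X)=\sum_i\log\det(U_i^*XU_i)-\mu\log\det X.$$

We first show that $\Psi$ is bounded below. Call a tuple of sets $B_i\subseteq[D]$ *admissible* if $|B_i|=\dim R_i$ and
$$\sum_i|B_i\cap[s]|\ge\mu s\quad\text{for all }s\le D.$$
Equality necessarily holds at $s=D$. For a unitary matrix $g$, define
$$\gamma(g)=\max_{(B_i)\text{ admissible}}\ \prod_i\big|\det(gU_i)_{B_i}\big|^2,$$
where the subscript selects rows.

Choose $B_i$ greedily, from the top, to index a basis of the rows of $gU_i$. Then $|B_i\cap[s]|=\dim((R_i+S)/S)$, where $S$ is the common kernel of the first $s$ rows of $g$. By (4), this tuple is admissible, so $\gamma(g)>0$. The function $\gamma$ is continuous on a compact group, so it has a positive minimum.

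Write $X=g^*\operatorname{diag}(e^{\theta_1},\dots,e^{\theta_D})g$ with $\theta_1\ge\dots\ge\theta_D$. For any admissible tuple, summation by parts gives $\sum_i\sum_{b\in B_i}\theta_b\ge\mu\sum_b\theta_b$. The Cauchy–Binet formula now yields $\Psi(X)\ge\log\gamma(g)$. Thus $\Psi$ is bounded below.

For the inner product defined by $X$, put $\Delta=\sum_iP_i-\mu I$. This operator is self-adjoint and has norm at most $n$. For $0<\eta<1/(2n)$, replace the inner product $(u,v)_X$ by $((I-\eta\Delta)u,v)_X$. Computing in orthonormal bases shows that $\Psi$ changes by
$$-\eta\operatorname{tr}\Delta^2+O(\eta^2),$$
with an implied constant depending only on $n$ and $D$. If $\|\Delta\|>\varepsilon$ held for every $X$, we could decrease $\Psi$ by a fixed amount indefinitely. This is impossible. ∎

*Proof of Theorem 4.* Suppose that $M_k^q$ has a code of rate $d$ over $\mathbb C$. Apply Lemmas 1 and 4, and put $D=\dim V$. Let $Q_j$ be the orthogonal projection onto the orthogonal complement of $V\cap\ker\pi_j$ in $V$. Write $\sum_j\operatorname{tr}Q_j=\nu D$. By (5), $\nu\ge\mu$, and
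$$\operatorname{tr}(P_iQ_j)=0\quad\text{whenever }\langle a_i,b_j\rangle=0.\tag{7}$$

Let $A$ be the $n\times n$ matrix with $A_{ij}=1$ if $\langle a_i,b_j\rangle=0$ and $A_{ij}=0$ otherwise. Its row and column sums all equal $\kappa=(q^{k-1}-1)/(q-1)$. With $\mathbf J$ denoting the all-ones matrix,
$$AA^{\mathsf T}=q^{k-2}I+\frac{q^{k-2}-1}{q-1}\mathbf J.$$
Hence $\frac\kappa n\mathbf J-A$ has operator norm $q^{k/2-1}$. Using (7) and the Cauchy–Schwarz inequality for the trace inner product, we get
$$\begin{aligned}\frac\kappa n(\mu-\varepsilon)\nu D&\le\frac\kappa n\sum_{i,j}\operatorname{tr}(P_iQ_j)=\sum_{i,j}\Big(\frac\kappa n-A_{ij}\Big)\operatorname{tr}(P_iQ_j)\\&\le q^{k/2-1}\Big(\sum_i\operatorname{tr}P_i^2\Big)^{1/2}\Big(\sum_j\operatorname{tr}Q_j^2\Big)^{1/2}=q^{k/2-1}\sqrt{\mu\nu}\,D.\end{aligned}$$
Neither $\mu$ nor $\nu$ depends on $\varepsilon$. Letting $\varepsilon\to0$ gives $\mu\le\sqrt{\mu\nu}\le nq^{k/2-1}/\kappa$. Since $\kappa\ge q^{k-2}$, it follows that $d\ge n/\mu\ge q^{k/2-1}$.

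Now let $\ell$ be the largest integer less than $tq^{k/2-1}$. For $M_k^q$ and this length, (1) is a system of polynomial equations with integer coefficients and no complex solution. By the Nullstellensatz, after clearing denominators, the ideal generated by these equations over $\mathbb Z$ contains a positive integer $c_0$. So the system has no solution over any field in which $c_0\ne0$. Shorter codes are excluded too, since they can be padded with zeros. ∎

## VI. Application

### A. Index Codes and Change of Field Size

Combining (3) with Theorems 1, 3 and 4 evaluates the bound of [7].

**Corollary 1.** *Let $k\ge2$.*

*(i) For every odd prime power $q'$,*
$$2^{k/2}\le\max_{G:\ \operatorname{lind}_2(G)\le k}\operatorname{lind}_{q'}(G)\le2^{\lceil k/2\rceil}+2^{\lfloor k/2\rfloor}-2.$$
*The same bounds hold for vector linear codes over $\mathbb F_{q'}$ of any block length.*

*(ii) For every prime power $q$, with $q'$ ranging over all prime powers,*
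$$q^{k/2-1}\le\max_{q'}\ \max_{G:\ \operatorname{lind}_q(G)\le k}\operatorname{lind}_{q'}(G)<3q^{\lfloor k/2\rfloor}.$$

Thus, for fixed $q$, the worst length after a change of field is of the order of the square root of the number of original codewords. In contrast, if $q$ and $q'$ are powers of the same prime $p$, length $k\log_pq$ always suffices [4, Claim 2.6].

### B. Undirected Graphs

Let $K=\mathbb F_{p^m}$. The *symplectic graph* $S_m^p$ has the non-zero vectors of $K^2$ as its vertices. Distinct vertices $(u,v)$ and $(u',v')$ are adjacent when $\operatorname{Tr}_{K/\mathbb F_p}(uv'-u'v)=0$.

**Theorem 5.** *If $\operatorname{char}\mathbb F\ne p$, then $\operatorname{lind}_{\mathbb F,t}(S_m^p)=p^m+1$ for all $m,t\ge1$.*

*Proof.* The $p^m+1$ one-dimensional $K$-subspaces, with $0$ removed, partition the vertices into cliques. Sending the sum of the messages in each clique gives the upper bound.

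The form defining adjacency is alternating and non-degenerate over $\mathbb F_p$. In a basis it is $\langle\Omega x,y\rangle$ for an invertible $2m\times2m$ matrix $\Omega$. Apply Theorem 2(ii) with $a_x=\Omega x$ and $b_x=x$. It gives $(p^{2m}-1)/d+1\le p^m$, that is, $d\ge p^m+1$. ∎

Over $\mathbb F_2$, the matrix with entries $1+\langle\Omega x,y\rangle$ has unit diagonal, vanishes on the non-edges of $S_m^2$, and has rank at most $2m+1$. So $\operatorname{lind}_2(S_m^2)\le2m+1$, as Haemers observed [3]. The order $2^{k/2}$ in Corollary 1(i) is therefore attained by undirected graphs.

The value $9$ for $S_3^2$ can also be obtained from the complement product inequality and the $E_7$ representation used in [16]. Theorem 5 needs no such representation. Chlamtáč and Haviv [17] showed that the largest Lovász number of a graph with binary minrank $k$ also has order $2^{k/2}$. That result does not imply ours, since neither the Lovász number nor the minrank is a bound on the other.

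### C. Non-linear Binary Codes

Following [4], regard binary messages as elements of $\mathbb F_3$ and write the ternary codeword in binary. This gives $H_k^3$ a non-linear binary code of length $\ell=\lceil k\log_23\rceil$. Theorem 3 then gives the following.

**Corollary 2.** *For $k\ge2$, the digraph $H_k^3$ has a binary index code of length $\ell=\lceil k\log_23\rceil$, while each of its binary linear codes, scalar or vector, has rate at least $3^{k/3-1}>2^{\ell/3}/4$.*

We do not know whether the exponent $1/3$ can be raised to $1/2$, the largest value that Theorem 1 allows for these digraphs.
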